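\documentclass[a4paper]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\sys}[1]{\mathsf{#1}}
\newcommand{\conwon}{\sys{ConWON}}
\newcommand{\cwp}{\sys{ConWON}^{+}}
\newcommand{\logv}{\sys{V}}
\newcommand{\vone}{\sys{V}\text{-}\sys{1}}
\newcommand{\AAA}{\mathbf{A}}
\newcommand{\EEE}{\mathbf{E}}
\newcommand{\dcon}[1]{\langle #1 \rangle}
\newcommand{\Cl}{\mathrm{Clq}}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Alg}{\mathcal{A}}

\title{An exponential speed-up by nested conditionals \\ in the logic of conditional weak ontic necessity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
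\noindent In Ju's logic of conditional weak ontic necessity, every formula reduces to a flat one, and flat formulas are then derived as in Lewis's conditional logic $\logv$. We show that this route can make proofs exponentially longer, even when the theorem is already flat. We work with Hilbert-style systems, and in Ju's system we allow replacement of equivalent consequents for all formulas, as the reduction requires. We construct flat theorems $H_n$ of $\logv$ that have polynomial-size proofs of nesting depth two in this system, but need $2^{\Omega(n^{1/4})}$ lines in $\logv$. They still need $2^{\Omega(n^{1/8})}$ symbols when centering and uniformity are added to $\logv$, although polynomially many lines then suffice. Among Lewis's standard extensions of $\logv$, the formulas have polynomial-size proofs exactly in those with absoluteness or conditional excluded middle. The gap is at most singly exponential.

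\medskip

\noindent \textbf{Keywords:} Conditional weak ontic necessity; Nested conditionals; Ordering semantics; Proof complexity; Monotone circuits
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Nested conditionals}

A conditional is \emph{nested} if it contains another conditional, and \emph{flat} otherwise. Here is one of each kind:

\begin{enumerate}
\item[(1)] \textit{If the heating is on, then if the window is open too, the room \textbf{should} be cold.}
\item[(2)] \textit{If the heating is on and the window is open, the room \textbf{should} be cold.}
\end{enumerate}

Theories that agree about flat conditionals can disagree about nested ones. In the ordering semantics of Lewis \cite{Lewis73}, each state has its own ordering, and the inner conditional of (1) is evaluated with the orderings of the states selected by the outer one. In the logic $\conwon$ of Ju \cite{Ju22}, all states share a context of ordered defaults, and each if-clause updates that context.

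\subsection{Eliminating nested conditionals}

Ju shows that every formula of $\conwon$ is equivalent to a flat one. The completeness argument in \cite{Ju22} then derives the flat formula in $\vone$, the flat part of Lewis's system $\logv$.\footnote{Theorem 8 of \cite{Ju22} identifies the flat validities of the two logics. This needs a small qualification: ``if $p$ is true, then $p$ is possible'' is valid in $\conwon$ but not in $\logv$. We do not rely on the identification. Our formulas are theorems of both logics, and our lower bounds cover the system $\sys{VT}$, which contains this principle.} On this picture, the axioms for nested conditionals serve only to remove nesting, and on flat formulas context update has nothing to add to ordering semantics.

It is natural to ask whether these results can be improved from theorems to proofs. Suppose that a flat theorem of $\logv$ has a short proof using nested conditionals. Does it have a short flat proof? If not, does it at least have a short proof in a stronger logic of orderings?

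\subsection{Lengths of proofs}

Hrube\v{s} \cite{Hrubes07,Hrubes09} proved exponential lower bounds on the number of proof lines in $\sys{K}$, $\sys{S4}$ and other modal logics, by extracting monotone circuits from proofs. The method has been extended to many logics \cite{Jerabek09,Akbar26}; see \cite{Akbar25} for a survey.

The models of $\conwon$ have a single set of possible states, which contains the present one. A fair competitor should therefore have Lewis's axioms of uniformity and total reflexivity, which make necessity an $\sys{S5}$ modality. This is the difficult case: as we will see, no method that counts lines can handle our formulas there.

\subsection{Our work}

We answer the first question negatively. We use Ju's system with replacement of equivalent consequents allowed for all formulas, and call it $\cwp$. The reduction to flat formulas already needs this reading of the rule (Fact \ref{fact:rule}). We construct flat theorems $H_n$ of $\logv$, of size $O(n^3)$ and with only two different antecedents. For these formulas we settle the second question for all of Lewis's standard systems:

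\begin{center}
\begin{tabular}{lll}
\hline
System & Lines needed for $H_n$ & Symbols needed for $H_n$ \\
\hline
$\cwp$, nesting depth two & $n^{O(1)}$ & $n^{O(1)}$ \\
$\cwp$, flat proofs & $2^{\Omega(n^{1/4})}$ & $2^{\Omega(n^{1/4})}$ \\
$\logv, \sys{VN}, \sys{VT}, \sys{VW}, \sys{VC}, \sys{VU}, \sys{VNU}$ & $2^{\Omega(n^{1/4})}$ & $2^{\Omega(n^{1/4})}$ \\
$\sys{VTU}, \sys{VWU}, \sys{VCU}$ & $n^{O(1)}$ & $2^{\Omega(n^{1/8})}$ \\
Lewis systems with $\sys{A}$ or $\sys{S}$ & $n^{O(1)}$ & $n^{O(1)}$ \\
\hline
\end{tabular}
\end{center}

\noindent Proofs are Hilbert-style, with no rule of substitution or abbreviation. In Lewis's systems they may nest conditionals arbitrarily, in antecedents as well as consequents. The bounds use no unproved assumption. We also show that every flat theorem of $\logv$ of size $L$ has a flat proof of size $2^{O(L)}$. So the size of the gap is determined up to a power in the exponent.

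Section \ref{sec:approach} explains the ideas. Section \ref{sec:main} gives the definitions and results. Section \ref{sec:comparisons} relates them to earlier work, and Section \ref{sec:end} lists some open questions. The longer proofs are in Appendix \ref{sec:proofs}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Our approach to the speed-up}
\label{sec:approach}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let each state describe a graph and an attempt to colour it with $k$ colours. Fix a supposition $t$, and consider the edges that should be present if $t$. The formula $H_n$ says that if these edges contain a clique on $k+1$ vertices, then, if $t$, the colouring should fail. The vertices of the clique are named by further conditionals, whose antecedent is the more specific supposition $t \land u$.

Updating a context with $t$ does not affect what should be the case if $t \land u$. So in $\cwp$ we can carry the names of the vertices into the scope of ``if $t$''. There the clique meets the colouring, and the pigeonhole principle finishes the proof.

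In ordering semantics, the closest $t$-states may have different orderings, and the names are lost. We show that a proof must then yield a monotone circuit that tells graphs with a clique from colourable graphs. To do so, we introduce \emph{test states}. They falsify $H_n$, and they look like genuine states to most instances of the axioms. A proof must rule out all of them.

Uniformity complicates this argument. Once some test states are ruled out, some formulas become necessary. This changes the meaning of the axiom instances containing them, which can then rule out further test states. A few lines can thus do work many times over. Our main lemma shows that a proof with $s$ symbols can change its meaning only $s^{O(\log s)}$ times.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A speed-up theorem for conditional weak ontic necessity}
\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

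\subsection{Languages and proofs}

We use one notation for the conditionals of both theories.

\begin{definition}[Languages]
The language $\Phi_\logv$ is given by
\[\phi ::= p \mid \bot \mid \neg \phi \mid (\phi \land \phi) \mid [\phi]\phi.\]
The language $\Phi_\conwon$ consists of the formulas in which every antecedent is propositional. The \textbf{depth} of a formula is its nesting depth of conditionals. A formula is \textbf{flat} if its depth is at most one, and \textbf{closed} if it is built from conditionals by $\neg$ and $\land$.
\end{definition}

The other connectives are the usual abbreviations; in particular $\phi \lor \psi$ is $\neg(\neg\phi \land \neg\psi)$. We put $\dcon{\phi}\psi = \neg[\phi]\neg\psi$, $\EEE\phi = \dcon{\phi}\top$ and $\AAA\phi = \neg\EEE\neg\phi$. The letters $\alpha,\beta,\gamma,\delta$ stand for propositional formulas.

A \emph{proof} is a sequence of formulas, each an axiom or obtained from earlier ones by a rule. Its \emph{length} is its number of lines, and its \emph{size} is its number of symbols, an atom counting as one. Its depth is the greatest depth of a line. Every system below contains modus ponens and a fixed finite complete set of propositional axiom schemes. We often use the fact that the instances of a fixed provable scheme have proofs of constant length and linear size.

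\subsection{Axiomatic systems}

\subsubsection{Lewis's systems}

\begin{definition}[The systems $\logv$ and $\vone$]
The system $\logv$ has the following further axioms and rules:
\begin{itemize}
\item[] (V1) \quad $[\phi]\phi$
\item[] (V2) \quad $([\phi]\psi \land [\phi]\chi) \to [\phi](\psi \land \chi)$
\item[] (V3) \quad $[\phi]\psi \to [\phi](\psi \lor \chi)$
\item[] (V4) \quad $([\phi]\psi \land [\phi]\chi) \to [\phi \land \psi]\chi$
\item[] (V5) \quad $([\phi]\chi \land [\psi]\chi) \to [\phi \lor \psi]\chi$
\item[] (V6) \quad $(\dcon{\phi}\psi \land [\phi]\chi) \to [\phi \land \psi]\chi$
\item[] (RA) \quad from $\phi \leftrightarrow \psi$, infer $[\phi]\chi \leftrightarrow [\psi]\chi$
\item[] (RC) \quad from $\psi \leftrightarrow \chi$, infer $[\phi]\psi \leftrightarrow [\phi]\chi$.
\end{itemize}
The system $\vone$ is its restriction to flat formulas.
\end{definition}

In a finite \emph{ranked model}, each state $w$ ranks some set of states, with ties allowed. This set may be empty and need not contain $w$. The formula $[\phi]\psi$ holds at $w$ if $\psi$ holds at all $\phi$-states of least rank. The system $\logv$ is sound and complete for these models \cite{Lewis73,Burgess81}.

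\begin{definition}[Lewis systems]
Consider the following axioms:
\begin{center}
\begin{tabular}{lll}
$\sys{N}$ & normality & $\EEE\top$ \\
$\sys{T}$ & total reflexivity & $\AAA\phi \to \phi$ \\
$\sys{W}$ & weak centering & $[\phi]\psi \to (\phi \to \psi)$ \\
$\sys{C}$ & centering & $(\phi \land \psi) \to [\phi]\psi$ \\
$\sys{S}$ & conditional excluded middle & $[\phi]\psi \lor [\phi]\neg\psi$ \\
$\sys{U}$ & uniformity & $\AAA\phi \to \AAA\AAA\phi$, \quad $\EEE\phi \to \AAA\EEE\phi$ \\
$\sys{A}$ & absoluteness & $[\phi]\psi \to \AAA[\phi]\psi$, \quad $\neg[\phi]\psi \to \AAA\neg[\phi]\psi$
\end{tabular}
\end{center}
A \textbf{Lewis system} adds to $\logv$ a possibly empty initial segment of $\sys{N},\sys{T},\sys{W},\sys{C}$, possibly $\sys{S}$, and at most one of $\sys{U}$ and $\sys{A}$.
\end{definition}

\noindent A name mentions only the last axiom of the initial segment. For example, $\sys{VTU}$ has $\sys{N}$, $\sys{T}$ and $\sys{U}$. Ten Lewis systems have neither $\sys{S}$ nor $\sys{A}$, and all of them are subsystems of $\sys{VCU}$.

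\subsubsection{The system for context update}

\begin{definition}[The system $\cwp$]
The system $\cwp$ has the language $\Phi_\conwon$. It has the flat instances of (V1), (V3)--(V6) and (RA), the rule (RC), and the following axioms:
\begin{itemize}
\item[] (R1) \quad $[\alpha](\phi \land \psi) \leftrightarrow ([\alpha]\phi \land [\alpha]\psi)$
\item[] (R2) \quad $[\alpha](\phi \lor \chi) \leftrightarrow ([\alpha]\phi \lor [\alpha]\chi)$, for closed $\chi$
\item[] (R3) \quad $[\alpha][\beta]\gamma \leftrightarrow (\EEE\alpha \to ((\EEE(\alpha \land \beta) \land [\alpha \land \beta]\gamma) \lor (\neg\EEE(\alpha \land \beta) \land \AAA(\beta \to \gamma))))$
\item[] (R4) \quad $[\alpha]\dcon{\beta}\gamma \leftrightarrow (\EEE\alpha \to ((\EEE(\alpha \land \beta) \land \dcon{\alpha \land \beta}\gamma) \lor (\neg\EEE(\alpha \land \beta) \land \EEE(\beta \land \gamma))))$.
\end{itemize}
\end{definition}

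This is the system $\conwon$ of \cite{Ju22}, except that (RC) is stated there only for propositional consequents. The unrestricted rule preserves validity, so $\cwp$ is sound for the semantics with sequences of defaults \cite[Section 3.5]{Ju22}. The reduction in \cite[Lemma 3]{Ju22} tacitly uses the unrestricted rule when it puts consequents into normal form. Some such rule is needed:

\begin{fact} \label{fact:rule}
If (RC) is restricted to propositional consequents, the valid formula $[\top]\neg\neg[\top]\top$ is not provable.
\end{fact}

\begin{proof}
At any pointed model with a sequence of defaults, reassign truth values to the formulas $[\alpha]\phi$ as follows. Keep the value if $\phi$ is propositional or has the form $[\beta]\gamma$ or $\dcon{\beta}\gamma$. Otherwise, compute it recursively by (R1) or (R2) if one of them applies, and make it false if neither does. The axioms are true under all these assignments, and the restricted rules preserve this property. The displayed formula is false under them.
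\end{proof}

\noindent Our proofs in $\cwp$ apply (RC) to non-propositional consequents only when they are tautologically equivalent.

\subsection{The formulas}

Let $n \geq 4$ and $k = \lfloor \sqrt{n} \rfloor$. Let $i,j$ range over the vertices $1,\dots,n$, let $a,b$ range over $1,\dots,k+1$, and let $c$ range over the colours $1,\dots,k$. We use an atom $p_{ij} = p_{ji}$ for each edge, atoms $q_{ai}$ and $r_{ic}$, and two more atoms $t$ and $u$. Put
\begin{align*}
\Cl(\vec p,\vec q) &= \bigwedge_a \bigvee_i q_{ai} \;\land \bigwedge_{a \neq b,\ i} (\neg q_{ai} \lor \neg q_{bi}) \;\land \bigwedge_{a \neq b,\ i \neq j} (\neg q_{ai} \lor \neg q_{bj} \lor p_{ij}), \\
\Col(\vec p,\vec r) &= \bigwedge_i \bigvee_c r_{ic} \;\land \bigwedge_{i \neq j,\ c} (\neg r_{ic} \lor \neg r_{jc} \lor \neg p_{ij}).
\end{align*}

\begin{definition}[The formulas $H_n$]
Let $[t]\vec p$ be the list of all $[t]p_{ij}$, and let $\dcon{t \land u}\vec q$ be the list of all $\dcon{t \land u}q_{ai}$. Define
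\[H_n \;=\; \Cl([t]\vec p,\ \dcon{t \land u}\vec q) \to [t]\neg\Col(\vec p,\vec r).\]
\end{definition}

The formula $H_n$ is flat and has size $O(n^3)$. It is a theorem of $\logv$. Indeed, suppose its left side holds at $w$ in a ranked model. Then the edges $ij$ with $[t]p_{ij}$ true at $w$ contain a $(k+1)$-clique. Every $t$-state of least rank has all these edges, and so falsifies $\Col$.

We use two published results. Let $\mu(n)$ be the least size of a monotone circuit in the variables $\vec p$ that accepts all graphs with a $(k+1)$-clique and rejects all $k$-colourable graphs.

\begin{fact}[Alon and Boppana \cite{AlonBoppana87}] \label{fact:AB}
$\mu(n) = 2^{\Omega(n^{1/4})}$.
\end{fact}

\begin{fact}[From Buss \cite{Buss87}] \label{fact:Buss}
The tautologies $\Cl(\vec p,\vec q) \to \neg\Col(\vec p,\vec r)$ have propositional proofs of size $n^{O(1)}$.
\end{fact}

\noindent Buss gives polynomial-size refutations of $\bigwedge_a \bigvee_c x_{ac} \land \bigwedge_{a \neq b,\, c} \neg(x_{ac} \land x_{bc})$. With $x_{ac} = \bigvee_i (q_{ai} \land r_{ic})$, this formula follows from $\Cl \land \Col$ by polynomially many case distinctions.

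\subsection{Short proofs}

\begin{theorem} \label{thm:short}
The formulas $H_n$ have proofs in $\cwp$ of size $n^{O(1)}$ and depth two.
\end{theorem}

\begin{theorem} \label{thm:shortLewis}
The formulas $H_n$ have
\begin{enumerate}
\item proofs of size $n^{O(1)}$ in every Lewis system with $\sys{A}$ or $\sys{S}$;
\item proofs of length $n^{O(1)}$ in $\sys{VTU}$, $\sys{VWU}$ and $\sys{VCU}$.
\end{enumerate}
\end{theorem}

\noindent Both theorems are proved in Appendix \ref{app:short}.

\subsection{Long proofs}

\begin{theorem} \label{thm:length}
Every proof of $H_n$ in $\sys{VC}$ or in $\sys{VNU}$ has length $2^{\Omega(n^{1/4})}$.
\end{theorem}

\begin{theorem} \label{thm:size}
Every proof of $H_n$ in $\sys{VCU}$ contains $2^{\Omega(n^{1/8})}$ occurrences of conditionals.
\end{theorem}

\noindent Both theorems are proved in Appendix \ref{app:long}. The arguments remain valid if every tautology is admitted as an axiom.

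\begin{corollary}[Speed-up] \label{cor:main}
~
\begin{enumerate}
\item In $\cwp$, the formulas $H_n$ have polynomial-size proofs of depth two, but their flat proofs have length $2^{\Omega(n^{1/4})}$.
\item A Lewis system has polynomial-size proofs of the $H_n$ if it contains $\sys{A}$ or $\sys{S}$. Otherwise their proofs have size $2^{\Omega(n^{1/8})}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The axioms (R2)--(R4) have no flat instances, and (R1) is a provable scheme of $\logv$. So a flat proof in $\cwp$ gives a proof in $\logv$ that is longer by at most a constant factor. Item 1 now follows from Theorems \ref{thm:short} and \ref{thm:length}. Item 2 follows from Theorems \ref{thm:shortLewis} and \ref{thm:size}.
\end{proof}

\subsection{How large the gap can be}

The next result is a quantitative version of the completeness of $\vone$ \cite[Theorem 7]{Ju22}.

\begin{theorem} \label{thm:flat}
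Let $\phi$ be a flat theorem of $\logv$ of size $L$.
\begin{enumerate}
\item If $\phi$ has a proof in $\logv$ of length $\ell$ and size $s$, it has one in $\vone$ of length $O(\ell)$ and size $O(s)$.
\item $\phi$ has a proof in $\vone$ of size $2^{O(L)}$.
\end{enumerate}
\end{theorem}

\noindent It is proved in Appendix \ref{app:flat}. By Item 1, nesting saves only a constant factor on flat theorems in $\logv$, in contrast with $\cwp$. Since (V2) follows from (R1), it also shows that $\cwp$ is never worse than $\logv$ on these theorems by more than a constant factor. By Item 2 and Theorem \ref{thm:length}, the worst-case size of shortest flat proofs lies between $2^{\Omega(L^{1/12})}$ and $2^{O(L)}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparisons}
\label{sec:comparisons}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Comparisons to Hrube\v{s}'s lower bounds}

The closest earlier work is that of Hrube\v{s} \cite{Hrubes07,Hrubes09}, whose hard formulas have the shape $\Cl(\Box\vec p,\vec q) \to \Box\neg\Col(\vec p,\vec r)$. The study of speed-up between modal systems on formulas of depth one also goes back to \cite{Hrubes07}. An exponential lower bound for $\logv$ alone follows easily from that work, by reading conditionals as strict implications. Theorem \ref{thm:length} is an adaptation of the same method.

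We add two things. The first is the use of a second, more specific antecedent to name the clique. Plain atoms $\vec q$ cannot be carried into the scope of $[t]$ by context update. The formulas $\EEE\vec q$ can, but uniformity carries them there too. The formulas $\dcon{t \land u}\vec q$ separate the two theories. The second is Theorem \ref{thm:size}, a lower bound in the presence of an $\sys{S5}$ necessity that governs all conditionals. The earlier method bounds the number of lines, so by Theorem \ref{thm:shortLewis} it cannot give this result.

\subsection{Comparisons to other techniques}

Our test states are a form of the approximate filters in the fusion method of Razborov \cite{Razborov89} and Karchmer \cite{Karchmer93}, and Lemma \ref{lem:circuit} is the standard circuit construction of that method. The bit-by-bit choice of a witness in Theorem \ref{thm:shortLewis} follows an idea that Je\v{r}\'abek \cite{Jerabek09} uses to simulate classical proofs in modal systems. Theorem \ref{thm:flat}(2) uses the ranking construction familiar from rational closure \cite{LehmannMagidor92,BoothParis98}.

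Lemma \ref{lem:changes} combines counting of mind changes, as in \cite{Beigel91}, with heavy paths \cite{SleatorTarjan83}. The tree shape of nested global modalities has been exploited before, for model checking in Carnap's logic \cite{Gottlob95} and for balancing $\sys{S5}$ formulas \cite{BKS24}. There a modal subformula passes a single truth value upward. Here it can pass a whole set of states, so we need a separate argument.

\subsection{Comparisons to work on conditional logics}

Friedman and Halpern \cite{FriedmanHalpern94} determine the complexity of satisfiability for Lewis's logics. Uniformity and absoluteness are decisive there too, but those results concern decision procedures rather than the size of proofs of fixed formulas.

Ju \cite{Ju22} stresses that contexts do not vary with the state while orderings do, and separates the two theories by a nested formula. Corollary \ref{cor:main} shows that the difference is already visible in the proofs of their common flat theorems. Sharing the set of possible states, as uniformity requires, does not give short proofs of $H_n$. Sharing the ordering, as absoluteness requires, does.

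%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Looking back and ahead}
\label{sec:end}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Nested conditionals can be removed from the formulas of $\cwp$, but removing them from its proofs can have an exponential cost. One level of nesting is enough for this.

Some questions remain. We do not know whether depth three gives a further speed-up over depth two. Our classification concerns the formulas $H_n$, and it does not say whether systems with $\sys{A}$ or $\sys{S}$ match $\cwp$ on all common flat theorems. Finally, we do not claim that the exponents are optimal. Any better lower bound on $\mu(n)$ carries over directly.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs}
\label{sec:proofs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Proofs about upper bounds}
\label{app:short}

Both $\logv$ and $\cwp$ prove the scheme $[t](\phi \land \psi) \leftrightarrow ([t]\phi \land [t]\psi)$. So both have the derived rule of \emph{weakening}: from $\phi \to \psi$, infer $[t]\phi \to [t]\psi$. To get it, apply (RC) to $\phi \leftrightarrow (\phi \land \psi)$.

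\begin{lemma} \label{lem:import}
Let $\vec\xi$ be a list of formulas, one for each atom in $\vec q$. In $\logv$, the formula
\[\Cl([t]\vec p,\vec\xi) \to [t]\neg\Col(\vec p,\vec r)\]
can be derived from the formulas
\begin{equation} \label{eq:import}
\xi \to [t]\xi \quad\text{and}\quad \neg\xi \to [t]\neg\xi \qquad (\xi \text{ in } \vec\xi)
\end{equation}
in length $n^{O(1)}$ and in size polynomial in $n$ and the size of $\vec\xi$. If the formulas $\vec\xi$ are flat, the same holds in $\cwp$, with depth at most two.
\end{lemma}

\begin{proof}
Let $\kappa(\vec p,\vec q)$ be a clause of $\Cl$, and let $\lambda(\vec p,\vec q)$ be one of its literals. No atom of $\vec p$ is negated in $\kappa$. So $\lambda([t]\vec p,\vec\xi) \to [t]\lambda(\vec p,\vec\xi)$ is either trivial or one of the formulas (\ref{eq:import}). Weakening gives $[t]\lambda(\vec p,\vec\xi) \to [t]\kappa(\vec p,\vec\xi)$. Going through the literals, we get $\kappa([t]\vec p,\vec\xi) \to [t]\kappa(\vec p,\vec\xi)$. Conjoining the clauses, we get
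\[\Cl([t]\vec p,\vec\xi) \to [t]\Cl(\vec p,\vec\xi).\]
Substitute $\vec\xi$ for $\vec q$ throughout the proof given by Fact \ref{fact:Buss}. This yields a proof of $\Cl(\vec p,\vec\xi) \to \neg\Col(\vec p,\vec r)$. One more weakening finishes the derivation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}]
Let $\beta = t \land u$, let $q$ be an atom in $\vec q$, and let $\xi = \dcon{\beta}q$. As $t \land \beta$ is equivalent to $\beta$, the following flat formulas are valid in ranked models:
\[\dcon{\beta}q \to (\EEE(t \land \beta) \land \dcon{t \land \beta}q), \qquad [\beta]\neg q \to [t \land \beta]\neg q, \qquad \neg\EEE(t \land \beta) \to \AAA(\beta \to \neg q).\]
By Theorem \ref{thm:flat}, they have flat proofs of constant size. The first formula and (R4) give $\xi \to [t]\xi$. The other two and (R3) give $[\beta]\neg q \to [t][\beta]\neg q$. Since $\neg\xi$ is $\neg\neg[\beta]\neg q$, (RC) gives $\neg\xi \to [t]\neg\xi$. These proofs have depth two. Now apply Lemma \ref{lem:import}.
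\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shortLewis}]
Note that $\logv$ proves the scheme $\AAA\phi \to [t]\phi$.

1. With $\sys{A}$, this scheme gives the formulas (\ref{eq:import}) for $\vec\xi = \dcon{t \land u}\vec q$, each in constant size. So Lemma \ref{lem:import} applies.

With $\sys{S}$, the scheme $\neg[t]\bot \to ([t]\neg\phi \leftrightarrow \neg[t]\phi)$ is provable. By induction on the subformulas $\theta$ of $\neg\Col$, we get polynomial-size proofs of
\[\neg[t]\bot \to ([t]\theta(\vec p,\vec r) \leftrightarrow \theta([t]\vec p,[t]\vec r)).\]
Fact \ref{fact:Buss} gives a polynomial-size proof of $\Cl([t]\vec p,\dcon{t \land u}\vec q) \to \neg\Col([t]\vec p,[t]\vec r)$. Together these give $\neg[t]\bot \to H_n$. Weakening gives $[t]\bot \to H_n$.

2. It suffices to consider $\sys{VTU}$. In $\logv$, the operator $\AAA$ is a normal modality with dual $\EEE$. By $\sys{T}$ and $\sys{U}$, it is an $\sys{S5}$ modality. So the following scheme is provable:
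\begin{equation} \label{eq:choice}
\EEE\phi \to \EEE(\phi \land (\psi \leftrightarrow \EEE(\phi \land \psi))).
\end{equation}
It is valid in $\sys{S5}$: as a witness, take a $(\phi \land \psi)$-state if there is one, and any $\phi$-state otherwise.

Let $\psi_1,\dots,\psi_m$ be the list $\dcon{t \land u}\vec q$. Define
\[\eta_0 = \neg H_n, \qquad \xi_j = \EEE(\eta_{j-1} \land \psi_j), \qquad \eta_j = \eta_{j-1} \land (\psi_j \leftrightarrow \xi_j).\]
By $m$ instances of (\ref{eq:choice}), we get $\EEE\eta_0 \to \EEE\eta_m$. By $\sys{S5}$, we have $\xi_j \to \AAA\xi_j$ and $\neg\xi_j \to \AAA\neg\xi_j$. Hence each formula (\ref{eq:import}) has a proof of constant length, and Lemma \ref{lem:import} proves $\Cl([t]\vec p,\vec\xi) \to [t]\neg\Col$.

The formula $\eta_m$ is the conjunction of $\neg H_n$ and all $\psi_j \leftrightarrow \xi_j$. So in polynomially many propositional steps it implies both $\Cl([t]\vec p,\vec\xi)$ and $\neg[t]\neg\Col$. This proves $\neg\eta_m$. Necessitation gives $\neg\EEE\eta_m$, hence $\neg\EEE\eta_0$, which is $\AAA H_n$. By $\sys{T}$ we get $H_n$.
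\end{proof}

\subsection{Proofs about lower bounds}
\label{app:long}

\subsubsection{Test structures}

Fix $n$. We use three disjoint sets of states. An atom is false at a state unless we say otherwise.

\begin{itemize}
\item $Y$ has one state for each assignment to $\vec p,\vec r$ that satisfies $\Col$. These atoms have their assigned values, and $t$ is true. Let $Y_{ij}$ be the set of states in $Y$ where $p_{ij}$ is true.
\item $X$ has one state $x_K$ for each set $K = \{i_1 < \dots < i_{k+1}\}$ of vertices. The atoms $t$, $u$ and $q_{a i_a}$, for $a = 1,\dots,k+1$, are true at $x_K$.
\item $Z$ consists of the \textbf{test states}. These are the pairs $(K,\FF)$, where $K$ is a set of $k+1$ vertices and $\FF$ is a family of subsets of $Y$ such that
\[Y \in \FF, \qquad \emptyset \notin \FF, \qquad Y_{ij} \in \FF \text{ for all distinct } i,j \in K.\]
\end{itemize}

Put $B = Y \cup X$ and $W_0 = B \cup Z$. For a test state $w = (K,\FF)$, put $\FF_w = \FF$ and $x_w = x_K$. For $w \in B$, put $\FF_w = \{Y\}$ and let $x_w$ be a fixed element of $X$. The family $\FF_w$ lists the propositions that $w$ takes to hold at the closest $t$-states. We impose no closure conditions on it.

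\begin{definition}[Test structures] \label{def:structure}
A \textbf{test structure} consists of a set $W$ with $B \subseteq W \subseteq W_0$ and a function $h$ on $W$ of one of three types:
\[\text{(a) } h(w) = B; \qquad \text{(b) } h(w) = B \cup \{w\}; \qquad \text{(c) } h(w) = W.\]
The truth set $|\phi| \subseteq W$ is defined as usual for atoms and Boolean connectives. For $[\phi]\psi$, put $P = |\phi|$ and $D = |\phi| \setminus |\psi|$, and use the first of the following clauses that applies at $w$:
\begin{enumerate}
\item If $w \in P \cap h(w)$, the conditional is true iff $w \notin D$.
\item If $Y \setminus P \notin \FF_w$, it is true iff $Y \setminus D \in \FF_w$.
\item If $x_w \in P$, it is true iff $x_w \notin D$.
\item Otherwise, it is true iff $D \cap h(w) = \emptyset$.
\end{enumerate}
\end{definition}

\begin{lemma} \label{lem:basic}
In every test structure:
\begin{enumerate}
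\item If $D \cap h(w) = \emptyset$, then $[\phi]\psi$ is true at $w$.
\item Tautologies are true at all states. Modus ponens, (RA) and (RC) preserve truth at all states.
\item $\sys{N}$ is true at all states. So is $\sys{U}$ in types (a) and (c). So are $\sys{T}$, $\sys{W}$ and $\sys{C}$ in types (b) and (c).
\item $H_n$ is false at every test state in $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Each clause gives the value true, since $B \subseteq h(w)$ and $Y \in \FF_w$.

2. The Boolean connectives are classical, and $|[\phi]\psi|$ depends only on $|\phi|$ and $|\psi|$.

3. Consider $[\phi]\neg\top$, for which $D = P$. Clauses 1--3 give the value false whenever they apply, and each applies only if $P$ meets $h(w)$. So $\EEE\phi$ is true at $w$ iff $|\phi|$ meets $h(w)$, and $\AAA\phi$ is true at $w$ iff $h(w) \subseteq |\phi|$. This gives $\sys{N}$, since $h(w) \neq \emptyset$. It gives $\sys{U}$ when $h$ is constant, and $\sys{T}$ when $w \in h(w)$. In the latter case, clause 1 gives $\sys{W}$ and $\sys{C}$.

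4. Let $w = (K,\FF)$. We have $|t| = B$, $w \notin B$ and $\emptyset \notin \FF$. So clause 2 applies to $[t]\psi$, which is true at $w$ iff $|\psi| \cap Y \in \FF$. Hence $[t]p_{ij}$ is true for all distinct $i,j \in K$, and $[t]\neg\Col$ is false. Next, $|t \land u| = X$ and $Y \setminus X = Y \in \FF$. So clause 3 applies to conditionals with antecedent $t \land u$, and $\dcon{t \land u}q_{ai}$ is true at $w$ iff $q_{ai}$ is true at $x_K$. Thus the left side of $H_n$ is true at $w$.
\end{proof}

An instance of one of (V1)--(V6) is obtained by substituting at most three formulas for the schematic letters. Intersect their truth sets with $Y$. The resulting sets generate a Boolean algebra of subsets of $Y$ with at most $256$ elements. We call it the \textbf{algebra of the instance} in the given structure.

A family $\FF$ is \textbf{coherent} on an algebra $\Alg$ if, for all $S_1,S_2,S_3 \in \Alg$,
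\begin{equation} \label{eq:horn}
S_1 \in \FF,\ S_2 \in \FF \text{ and } S_1 \cap S_2 \subseteq S_3 \quad\text{imply}\quad S_3 \in \FF.
\end{equation}
A state $w$ is coherent on $\Alg$ if $\FF_w$ is. The states in $B$ are coherent on every algebra.

\begin{lemma} \label{lem:coherent}
In a test structure, an instance of (V1)--(V6) is true at every state that is coherent on its algebra.
\end{lemma}

\begin{proof}
Let $w$ be coherent on the algebra $\Alg$. Since $Y \in \FF_w$, the family $\FF_w \cap \Alg$ is a filter of $\Alg$. So it equals $\{S \in \Alg \mid R \subseteq S\}$, where $R$ is its intersection.

Take any of the conditionals displayed in the axiom scheme. Its antecedent and consequent are Boolean combinations of the substituted formulas. Hence $Y \setminus P$ and $Y \setminus D$ belong to $\Alg$. For this conditional, clause 2 therefore says: if $P$ meets $R$, the conditional is true iff $D \cap R = \emptyset$.

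Rank each state of $h(w)$ by the first of the sets
\[\{w\} \cap h(w), \qquad R, \qquad \{x_w\}, \qquad h(w)\]
that contains it. The four clauses now say that $\psi$ holds at all $\phi$-states of least rank. The ranking is the same for all conditionals displayed in the scheme. The schemes (V1)--(V6) hold for every ranking and every assignment of sets to their letters. So the instance is true at $w$.
\end{proof}

\subsubsection{From coherence to circuits}

\begin{lemma} \label{lem:circuit}
Let $\Lambda$ be a set of at most $m$ algebras of subsets of $Y$, each with at most $256$ elements. Suppose that no test state is coherent on all of them. Then $\mu(n) = O((m+n^2)^2)$.
\end{lemma}

\begin{proof}
For a graph $G$, let $\FF_G$ be the least family that contains $Y$, contains $Y_{ij}$ for every edge $ij$ of $G$, and is coherent on all members of $\Lambda$.

Let $\mathcal{S}$ consist of $\emptyset$, $Y$, all $Y_{ij}$, and all elements of the algebras in $\Lambda$. It has $O(m+n^2)$ elements, and $\FF_G \subseteq \mathcal{S}$. The family $\FF_G$ is reached from its initial members in $|\mathcal{S}|$ rounds of applying the $O(m)$ implications (\ref{eq:horn}). For each round and each $S \in \mathcal{S}$, take a gate saying that $S$ has been reached. The initial gates are constants or disjunctions of inputs $p_{ij}$. Each round needs $O(m+n^2)$ binary conjunctions and disjunctions. So a monotone circuit of size $O((m+n^2)^2)$ decides whether $\emptyset \in \FF_G$.

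Suppose $G$ has a clique $K$ on $k+1$ vertices. Then $\emptyset \in \FF_G$, since otherwise $(K,\FF_G)$ would be a test state coherent on all of $\Lambda$. Suppose $G$ is $k$-colourable, and let $y \in Y$ describe $G$ with a proper colouring. All initial members of $\FF_G$ contain $y$, and (\ref{eq:horn}) preserves this property. Then $\emptyset \notin \FF_G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:length}]
Take a proof of $H_n$ of length $\ell$. Use structures of type (a) for $\sys{VNU}$ and of type (b) for $\sys{VC}$. In both types, the clauses at a state of $B$ consult only states of $B$. By induction on formulas, truth at these states does not depend on $W$. So the set $\Lambda$ of algebras of the instances of (V1)--(V6) in the proof does not depend on $W$ either.

Suppose a test state $z$ is coherent on all of $\Lambda$, and take $W = B \cup \{z\}$. By Lemmas \ref{lem:basic} and \ref{lem:coherent}, every line of the proof is true at every state. But $H_n$ is false at $z$. So there is no such $z$, and Lemma \ref{lem:circuit} gives $\mu(n) = O((\ell+n^2)^2)$. The theorem follows by Fact \ref{fact:AB}.
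\end{proof}

\subsubsection{How often a proof can change its meaning}

From now on all structures have type (c). Fix a sequence $\pi$ of formulas containing $s \geq 1$ occurrences of conditionals. Fix also a chain
\[W_0 \supseteq W_1 \supseteq W_2 \supseteq \dots \supseteq B,\]
and write $|\phi|_i$ for the truth set of $\phi$ in the structure on $W_i$. Let $\Sigma_i$ be the set of occurrences $[\phi]\psi$ in $\pi$ with $|\phi|_i \subseteq |\psi|_i$.

We first separate the part of the evaluation that depends on $W_i$ from the rest. Let $\Sigma$ be any set of occurrences of conditionals in $\pi$. For each occurrence $\theta$ of a subformula, define $|\theta|^\Sigma \subseteq W_0$ by the recursion of Definition \ref{def:structure} on $W_0$, with two changes:
\begin{itemize}
\item an occurrence in $\Sigma$ is true at all states;
\item for any other occurrence of a conditional, clause 4 gives the value false.
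\end{itemize}
We claim that
\begin{equation} \label{eq:pattern}
|\theta|_i = |\theta|^{\Sigma_i} \cap W_i.
\end{equation}
This follows by induction on $\theta$. An occurrence in $\Sigma_i$ is true throughout $W_i$ by Lemma \ref{lem:basic}(1). For an occurrence outside $\Sigma_i$, the set $D$ computed on $W_i$ is nonempty, so clause 4 does give false. Clauses 1--3 at $w \in W_i$ consult only $B \cup \{w\}$, where the induction hypothesis applies.

For an occurrence $o = [\phi]\psi$, put $D_o^\Sigma = |\phi|^\Sigma \setminus |\psi|^\Sigma$. This set depends only on which occurrences properly inside $o$ belong to $\Sigma$. By (\ref{eq:pattern}),
\begin{equation} \label{eq:test}
o \in \Sigma_i \quad\text{iff}\quad D_o^{\Sigma_i} \cap W_i = \emptyset.
\end{equation}

\begin{lemma} \label{lem:changes}
Let $g(m) = m\,(m^2+1)^{1+\log_2 m}$. There are fewer than $g(s)$ indices $i$ with $\Sigma_i \neq \Sigma_{i+1}$.
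\end{lemma}

\begin{proof}
The occurrences of conditionals form a forest, in which the children of $o$ are the maximal occurrences properly inside $o$. Let $m(o)$ be the number of nodes in the subtree with root $o$. Say that this subtree \emph{changes at $i$} if $\Sigma_i$ and $\Sigma_{i+1}$ differ on it, and let $f(o)$ be the number of such $i$. We prove by induction on $m = m(o)$ that $f(o)+1 \leq g(m)$.

Choose a path $o = o_1,\dots,o_\ell$ ending in a leaf, where $o_{j+1}$ is a child of $o_j$ with a largest subtree. Call the remaining children of the nodes on the path \emph{side nodes}. Every side node $o'$ has $m(o') \leq m/2$, and these numbers add up to at most $m-1$. Let $b$ be the number of indices at which the subtree of some side node changes. By the induction hypothesis,
\[b+1 \;\leq\; 1 + \sum_{o'} m(o')\,(m^2+1)^{\log_2 m} \;\leq\; m\,(m^2+1)^{\log_2 m}.\]
Cut the sequence $0,1,2,\dots$ between $i$ and $i+1$ for each of these $b$ indices $i$. This gives $b+1$ intervals. Within each, $\Sigma_i$ is constant on all side subtrees.

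Fix an interval. For $i$ in it, the set $D_{o_j}^{\Sigma_i}$ is determined by $j$ together with the least $j' > j$ such that $o_{j'} \in \Sigma_i$, or the fact that there is no such $j'$. Indeed, $o_{j'}$ is then true everywhere, whatever happens inside it; the nodes strictly between $o_j$ and $o_{j'}$ are outside $\Sigma_i$; and the side subtrees are fixed. So at most $\ell^2 \leq m^2$ different sets occur as $D_{o_j}^{\Sigma_i}$ during the interval.

Suppose $i$ and $i+1$ both lie in the interval and the subtree of $o$ changes at $i$. Take the greatest $j$ such that $o_j$ belongs to exactly one of $\Sigma_i$ and $\Sigma_{i+1}$. Nothing properly inside $o_j$ changes, so $D_{o_j}^{\Sigma_i} = D_{o_j}^{\Sigma_{i+1}}$. By (\ref{eq:test}), this set meets exactly one of $W_i$ and $W_{i+1}$. Since the chain is decreasing, a given set has this property for at most one $i$. Hence there are at most $m^2$ changes within the interval.

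Altogether $f(o) \leq b + (b+1)m^2$. So $f(o)+1 \leq (b+1)(m^2+1) \leq g(m)$, which completes the induction. The values $g(m(o))$ for the roots $o$ of the forest add up to at most $g(s)$, and the lemma follows.
\end{proof}

\subsubsection{The lower bound with uniformity}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Let $\pi$ be a proof of $H_n$ in $\sys{VCU}$ with $s$ occurrences of conditionals. Starting from $W_0$, define a chain as follows. Let $\Lambda_i$ be the set of algebras of the instances of (V1)--(V6) in $\pi$, computed in the structure on $W_i$. It has at most $s$ members. Let $W_{i+1}$ consist of the states of $W_i$ that are coherent on all of $\Lambda_i$. Note that $B \subseteq W_{i+1}$.

By Lemma \ref{lem:changes}, there is $i < g(s)$ with $\Sigma_i = \Sigma_{i+1}$. By (\ref{eq:pattern}), we have $|\theta|_i \cap Y = |\theta|_{i+1} \cap Y$ for every subformula $\theta$ of $\pi$. Hence $\Lambda_{i+1} = \Lambda_i$, and every state of $W_{i+1}$ is coherent on all of $\Lambda_{i+1}$. By Lemmas \ref{lem:basic} and \ref{lem:coherent}, every line of $\pi$ is true throughout the structure on $W_{i+1}$. In particular $H_n$ is. By Lemma \ref{lem:basic}(4), $W_{i+1}$ contains no test state.

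Thus no test state is coherent on all of $\Lambda_0 \cup \dots \cup \Lambda_i$. This set has at most $s(g(s)+1) = 2^{O(\log^2 s)}$ members. By Lemma \ref{lem:circuit} and Fact \ref{fact:AB},
\[\big(2^{O(\log^2 s)} + n^2\big)^2 \;\geq\; 2^{\Omega(n^{1/4})}.\]
Therefore $\log s = \Omega(n^{1/8})$.
\end{proof}

\subsection{Proofs about flat derivations}
\label{app:flat}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
1. Let $\theta^0$ result from $\theta$ by replacing every maximal conditional by $\top$. Let $\theta^1$ result from $\theta$ by replacing every maximal conditional $[\psi]\chi$ by $[\psi^0]\chi^0$. Both maps commute with the Boolean connectives and do not increase size. We derive $\theta^0$ and $\theta^1$ for each line $\theta$ of the given proof, in order.

Both maps preserve propositional axioms and modus ponens. If $\theta$ is an instance of (V1)--(V6), then $\theta^1$ is a flat instance of the same scheme, and $\theta^0$ is one of finitely many fixed tautologies. If $\theta$ is obtained from $\eta$ by (RA) or (RC), then $\theta^1$ is obtained from $\eta^0$ by the same rule, and $\theta^0$ is $\top \leftrightarrow \top$. Finally, $\phi^1 = \phi$.

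2. Let $[\alpha_1]\beta_1,\dots,[\alpha_m]\beta_m$ be the conditionals in $\phi$. For $J \subseteq \{1,\dots,m\}$, let $\chi_J$ say that exactly those with indices in $J$ are true. In a ranked model, the atoms true at a state can be chosen independently of its ranking. So $\phi$ follows tautologically from the formulas $\neg\chi_J$ with $\chi_J$ unsatisfiable, by a truth table of size $2^{O(L)}$. It remains to refute each unsatisfiable $\chi_J$ in size $2^{O(L)}$.

For a set of indices $I \not\subseteq J$, put $\delta = \bigvee_{i \in I}\alpha_i$. Start with $\gamma = \delta \land \bigwedge_{i \in I \cap J}(\alpha_i \to \beta_i)$. As long as there is an unused $i \in I \setminus J$ such that $\gamma \land \alpha_i$ entails $\beta_i$, use it to replace $\gamma$ by $\gamma \land \neg\alpha_i$. Call the final formula $\gamma_I$.

At each step we can derive $\chi_J \to [\delta]\gamma$. At the start, for $i \in I \cap J$, the formula $\chi_J$ gives $[\alpha_i](\alpha_i \to \beta_i)$. We also have $[\delta \land \neg\alpha_i](\alpha_i \to \beta_i)$. Then (V5) and (RA) give $[\delta](\alpha_i \to \beta_i)$, and (V1) and (V2) give $[\delta]\gamma$. At a step using $i$, the formulas $[\delta]\gamma$ and $\dcon{\delta}\alpha_i$ give $[\alpha_i]\gamma$ by (V6) and (RA), and hence $[\alpha_i]\beta_i$. This contradicts $\chi_J$. So $\chi_J$ gives $[\delta]\neg\alpha_i$, and (V2) completes the step.

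Suppose some $\gamma_I$ is unsatisfiable. Then $\chi_J$ gives $[\delta]\bot$. By (V4) and (RA), it gives $[\alpha_i]\beta_i$ for any $i \in I \setminus J$, which refutes $\chi_J$. This flat refutation has polynomial size, apart from proofs of polynomially many tautologies of polynomial size in at most $L$ atoms. So its size is $2^{O(L)}$.

Suppose instead that all $\gamma_I$ are satisfiable. We show that $\chi_J$ is then satisfiable. Put $I_0 = \{1,\dots,m\}$. As long as $I_j \not\subseteq J$, let level $j$ of a ranking have one state for each assignment to the atoms of $\phi$ satisfying $\gamma_{I_j}$. Let $I_{j+1}$ consist of the $i \in I_j$ such that $\alpha_i$ fails throughout level $j$. Since $\gamma_{I_j}$ entails $\bigvee_{i \in I_j}\alpha_i$, the sets $I_j$ strictly decrease, and the process stops.

If $i \in I_j \setminus I_{j+1}$, the least $\alpha_i$-states lie on level $j$. If $i \in J$, they all satisfy $\beta_i$. If $i \notin J$, then $i$ was not used in forming $\gamma_{I_j}$, so one of them falsifies $\beta_i$. The indices that remain at the end belong to $J$, and their conditionals are vacuously true. So the ranking satisfies $\chi_J$.
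\end{proof}

\end{document}
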